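\documentclass{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm,enumerate,hyperref}
\usepackage[top=2.5cm, bottom=2.5cm, left=3cm, right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\be}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\me}{\mathcal{E}}
\newcommand{\mg}{\mathcal{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\R}{\mathfrak{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\numberwithin{equation}{section}

\title{The Resolution Barrier of Encoder--Decoder Operator Learning with Nonlinear Limiting Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

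\begin{document}
\maketitle

\begin{abstract}
A source condition for a limiting kernel describes a class of operators without reference to any discretization. We ask how much of this class an input encoder loses, and which encoder loses least. Let the input be Gaussian with covariance $C$, and let $r>0$ be the source exponent. For every linear encoder, we prove that the squared worst-case loss is of order $\|QC^r\|^2+\|QC\|_{\HS}^2$, where $Q$ projects onto the unobserved directions of the whitened input. The formula holds for all nonconstant continuous radial kernels and for neural tangent kernels (NTKs), including the Laplace kernel and ReLU NTKs. If the eigenvalues of $C$ are of order $i^{-\beta}$, the best $d$ linear measurements give the rate $d^{-\min\{2r\beta,\,2\beta-1\}}$. This is polynomially faster than the rate obtained from the kernel discrepancy, but it saturates at $r=1-1/(2\beta)$. We then show that the saturation is caused by the linearity of the encoder. Appending $\lceil r-1/2\rceil$ quadratic energies to the principal components restores the rate $d^{-2r\beta}$, and these energies do not depend on the kernel. The same rate is optimal among all discrete encoders of entropy $d$.
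\end{abstract}

\section{Introduction}

In operator learning \cite{kovachki}, a map between function spaces is often estimated from a short code of its input, such as a list of principal component analysis (PCA) coefficients \cite{bhattacharya} or point values \cite{batlle}. Whatever the code omits cannot be recovered by a larger model or by more data. Error analyses commonly charge for this loss through the mean squared error with which the input itself can be reconstructed \cite{bhattacharya,lanthaler,liu}.

Shi, Yang and Zhou \cite{SYZ} introduced a setting in which different encoders can be compared on one class of targets. They pass to the limit in a family of kernels on the encoded spaces, and impose a source condition of order $r$ with respect to the integral operator $L$ of the limiting kernel. The input encoder then contributes $\Delta^{2\min\{r,1\}}$ to their bound for stochastic gradient descent (SGD), where the discrepancy $\Delta$ is the operator-norm distance between $L$ and its finite-resolution counterpart. For $r\le1$ they show that this term is attained by the linear kernel. The kernels that motivate the framework, however, are radial kernels and neural tangent kernels (NTKs). This leads to the question studied here. \emph{For these nonlinear limiting kernels, what does a given encoder actually lose, and what should an encoder record?}

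Several earlier results bear on this question. For Gaussian inputs, the subspace Poincar\'e inequality of Zahm, Constantine, Prieur and Marzouk \cite{zahm} bounds the loss of a given target by its gradient in the unobserved directions. It is the first step of our upper bound. When the kernel is smooth enough for its reproducing kernel Hilbert space to consist of Lipschitz functions, it already gives that bound at $r=1/2$. For the Gaussian kernel, the eigenfunctions are explicit \cite[Section~4.3.1]{RW}, \cite[Appendix~D]{SYZ}, and the loss of PCA can be computed from them. An approximate Hermite description for other rotation-invariant kernels is developed in \cite{karkada}. Taylor expansion in the discarded variables is standard in dimension truncation \cite{guth}, and the special role of the squared norm for radial kernels is familiar from kernel random matrices \cite{elkaroui}. We know of no earlier result that determines the loss on these source classes for general kernels, encoders and exponents.

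We answer the question for Gaussian inputs with covariance $C$ and eigenvalues $\mu_1\ge\mu_2\ge\cdots>0$. There are three main contributions.

We determine the loss of every linear encoder, for every $r>0$, up to constants that do not depend on the encoder (Theorem~\ref{thm:linear}). PCA is optimal in order among linear encoders of dimension $d$, and its squared loss is of order
\[
\mu_{d+1}^{2r}+\sum_{i>d}\mu_i^2 .
\]
The second term is half the \emph{variance} of the squared reconstruction error, whereas the usual bounds involve its mean. The smoothness of the kernel affects only the constants.

We show that a fixed number of nonlinear features removes the second term (Theorem~\ref{thm:energy}). These features are the energies $\langle u,u\rangle,\langle u,Cu\rangle,\ldots$, and they are the same for all kernels. For large $r$, they improve on every linear encoder by an arbitrarily large power of $d$.

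We find the optimal rate over all discrete encoders, with no restriction on their form, when the size of a code is measured by its entropy (Theorem~\ref{thm:entropy}). It is attained by quantizing principal components and energies. Table~\ref{tab} collects the rates.

\begin{table}[tbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
\textbf{Encoder} & \textbf{Exponent $a$} & \textbf{Reference}\\
\hline
PCA, upper bound through $\Delta$ (radial kernels) & at most $2(\beta-1)\min\{r,1\}$ & \cite{SYZ}, Remark~\ref{rem:Delta}\\
Best $d$ point values (Mat\'ern inputs) & $\min\{2r\beta,\ \beta\}$ & Corollary~\ref{cor:points}\\
Best $d$ linear functionals & $\min\{2r\beta,\ 2\beta-1\}$ & Corollary~\ref{cor:pca}\\
PCA with $\lceil r-1/2\rceil$ energies & $2r\beta$ & Theorem~\ref{thm:energy}\\
Best code of entropy $d$ & $2r\beta$ & Theorem~\ref{thm:entropy}\\
\hline
\end{tabular}
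\caption{Squared loss $d^{-a}$ when $\mu_i\asymp i^{-\beta}$, $\beta>1$. The last four rows are two-sided estimates.}
\label{tab}
\end{table}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:barrier} defines the loss and states the assumptions. Section~\ref{sec:main} contains the main theorems and their consequence for SGD. Section~\ref{sec:examples} treats concrete kernels and point sampling. The main proofs are in Section~\ref{sec:proofs}, and those for the examples are in Appendix~\ref{app}.

\section{Mathematical Preliminaries}\label{sec:prelim}

Let $\U$ and $\V$ be real separable Hilbert spaces, with $\dim\U=\infty$ and $\V\ne\{0\}$. The input law is $\rho_u=\mathcal N(0,C)$, where $C$ is injective and trace class. In an orthonormal eigenbasis $\{e_i\}$ of $C$,
\[
u=\sum_{i\ge1}\sqrt{\mu_i}\,\xi_ie_i,\qquad \xi_i\stackrel{\mathrm{i.i.d.}}{\sim}\mathcal N(0,1).
\]
We write $u'$ for an independent copy, with coordinates $\xi_i'$, and put $\langle v,\xi\rangle:=\sum_iv_i\xi_i$ for $v=\sum_iv_ie_i\in\U$. Let $\sH:=L^2(\U,\rho_u)$. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm of a function of $u$ or of $(u,u')$, while $\|\cdot\|$ denotes the norm of $\U$ or an operator norm. At resolution $d$ we set
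\[
s_j=s_j(d):=\sum_{i>d}\mu_i^j .
\]
Constants in $\lesssim$ and $\asymp$ may depend on $C$, on the kernel and on fixed exponents. They never depend on the encoder or on $d$.

\paragraph{Gaussian calculus.}
We use standard facts from \cite{janson,nualart}. Put $\partial_i:=\partial/\partial\xi_i$ and $\nabla f:=\sum_i(\partial_if)e_i$. The Hermite polynomials $h_\alpha$ form an orthonormal basis of $\sH$. The number operator $N=\sum_i\partial_i^*\partial_i$ satisfies $Nh_\alpha=|\alpha|h_\alpha$ and $\partial_iN=(I+N)\partial_i$. All $L^p$ norms with $1\le p<\infty$ are equivalent on polynomials of bounded degree.

For a family of functions of $(u,u')$, we write $F=O(\delta)$ if each Gaussian Sobolev norm $\|F\|_{\mathbb D^{a,p}}$, $a\in\mathbb N_0$, $p<\infty$, is at most $A_{a,p}\delta$. By the Leibniz rule and H\"older's inequality, $O(\delta)O(\delta')=O(\delta\delta')$. Also $\langle v,\xi\rangle=O(\|v\|)$. If $F=O(\delta)$, then
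\begin{equation}\label{eq:sobolev}
\bigl\|\bigl((I+N)^a\otimes(I+N)^a\bigr)F\bigr\|_2\lesssim\delta\qquad\text{for every }a\ge0 .
\end{equation}
The $L^2$ norm of a kernel is the Hilbert--Schmidt norm of its integral operator.

\paragraph{Parity sectors.}
Let $S_i^+$ and $S_i^-$ be the orthogonal projections onto the functions that are even and odd in $\xi_i$. For a finite set $\Lambda\subset\mathbb N$, the sector $\sH_\Lambda$ is the closed span of those $h_\alpha$ for which $\alpha_i$ is odd exactly when $i\in\Lambda$. Then $\sH=\bigoplus_\Lambda\sH_\Lambda$.

\paragraph{An operator inequality.}
If $\mathsf A,\mathsf B$ are positive self-adjoint operators and $\mathsf B$, $\mathsf A\mathsf B$ are bounded, the Cordes inequality \cite{cordes} states that
\begin{equation}\label{eq:cordes}
\|\mathsf A^\theta\mathsf B^\theta\|\le\|\mathsf A\mathsf B\|^\theta,\qquad 0<\theta\le1 .
\end{equation}
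The case of unbounded $\mathsf A$ follows from the bounded case by spectral truncation.

\section{Limiting Kernels and Resolution Barriers}\label{sec:barrier}

Let $k_\infty$ be a positive definite kernel on $\U$, and let $L$ be its integral operator on $\sH$. As in \cite{SYZ}, the source class of order $r>0$ is
\[
\mathcal O_r:=\bigl\{(L^r\otimes I_\V)\mg^{\mathrm{src}}:\ \|\mg^{\mathrm{src}}\|_{\rho_u}\le1\bigr\},
\]
where $\|\cdot\|_{\rho_u}$ is the norm of $L^2(\U,\rho_u;\V)$. An encoder is any measurable map $\me$ from $\U$ to a Euclidean space or a countable set.

\begin{definition}
The resolution barrier of $\me$ is
\[
\R_r(\me):=\sup_{\mg^\dagger\in\mathcal O_r}\ \inf_{f\ \mathrm{measurable}}\|\mg^\dagger-f\circ\me\|_{\rho_u}.
\]
\end{definition}

No predictor that sees only $\me(u)$ has a smaller worst-case error. Let $\Pi$ be the conditional expectation given $\me(u)$, an orthogonal projection on $\sH$. The infimum is attained at $(\Pi\otimes I_\V)\mg^\dagger$, so
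\begin{equation}\label{eq:barrier}
\R_r(\me)=\|(I-\Pi)L^r\|=\|L^r(I-\Pi)\| .
\end{equation}

\paragraph{Linear encoders.}
A linear encoder of dimension $d$ has the form $\me(u)=(\langle v^{(1)},\xi\rangle,\ldots,\langle v^{(d)},\xi\rangle)$ with $v^{(j)}\in\U$. This includes every bounded functional $\langle h,u\rangle$, for which $v=C^{1/2}h$, and point values of a continuous Gaussian field. We denote by $Q$ the orthogonal projection of $\U$ onto $\{v^{(1)},\ldots,v^{(d)}\}^\perp$. The conditional covariance of $u$ given $\me(u)$ is $C^{1/2}QC^{1/2}$.

\paragraph{Assumptions on the kernel.}
Radial kernels and NTKs are functions of the Gram matrix
\[
G=G(u,u')=\begin{pmatrix}g_1&g_3\\ g_3&g_2\end{pmatrix},\qquad g_1=\|u\|^2,\quad g_2=\|u'\|^2,\quad g_3=\langle u,u'\rangle .
\]
Subscripts will denote partial derivatives in $g_1,g_2,g_3$. A $C^\infty$ function on the open cone of positive definite $2\times2$ matrices is called \emph{tame} if it and each of its derivatives are bounded by $A(\Tr G+\Tr G^{-1})^A$, where $A$ may depend on the derivative.

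\begin{assumption}\label{ass:tame}
There is a tame function $\phi$ such that $k_\infty(u,u')=\phi(G(u,u'))$ whenever $u$ and $u'$ are linearly independent.
\end{assumption}

\begin{assumption}\label{ass:nondeg}
We have $\inf_i\mu_i^{-1}\langle\xi_i,L\xi_i\rangle>0$ and $\be\,\phi_{12}(G)\ne0$.
\end{assumption}

Assumption~\ref{ass:tame} allows cusps at $u=u'$. They do no harm because, in infinite dimensions, $\Tr G^{-1}$ has moments of all orders. Assumption~\ref{ass:nondeg} says that the kernel responds both to linear functionals and to the norm of the input. It is used only for lower bounds. Both assumptions are verified in Section~\ref{sec:examples}.

\section{Error Analysis for Linear and Nonlinear Encoders}\label{sec:main}

\subsection{Linear Encoders}

\begin{theorem}\label{thm:linear}
Suppose that Assumptions~\ref{ass:tame} and~\ref{ass:nondeg} hold, and let $r>0$. Then, uniformly over all linear encoders of all dimensions,
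\[
\R_r(\me)^2\ \asymp\ \underbrace{\|QC^r\|^2}_{\text{linear term}}\ +\ \underbrace{\|QC\|_{\HS}^2}_{\text{energy term}} .
\]
\end{theorem}

Since $I-Q$ has rank at most $d$, the Eckart--Young theorem gives $\|QC^r\|\ge\mu_{d+1}^r$ and $\|QC\|_{\HS}^2\ge s_2$. Both are equalities for the PCA encoder $\me_d(u):=(\langle u,e_i\rangle)_{i\le d}$. This proves the following.

\begin{corollary}\label{cor:pca}
Under the conditions of Theorem~\ref{thm:linear},
\[
\inf_{\me\ \mathrm{linear},\ \dim\me\le d}\R_r(\me)^2\ \asymp\ \R_r(\me_d)^2\ \asymp\ \mu_{d+1}^{2r}+\sum_{i>d}\mu_i^2 .
\]
If $\mu_i\asymp i^{-\beta}$ with $\beta>1$, these quantities are of order $d^{-\min\{2r\beta,\,2\beta-1\}}$.
\end{corollary}

\paragraph{Discussion of Theorem~\ref{thm:linear}.}
The two terms have different origins.

\medskip\noindent\emph{Linear term.}
For the linear kernel, $L$ maps $\langle v,\xi\rangle$ to $\langle Cv,\xi\rangle$ and vanishes on the orthogonal complement of these functions. Hence $\|QC^r\|$ is exactly the barrier of the linear kernel. For PCA it is the quantity $\mu_{d+1}^r$ found in \cite[Theorem~4.3]{SYZ}. When $r\le1/2$ we have $\|QC\|_{\HS}\le\|QC^r\|\,\|C^{1-r}\|_{\HS}$, so the nonlinear class is no harder to encode than the linear one.

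\medskip\noindent\emph{Energy term.}
Let $w$ be the part of $u$ discarded by PCA. Each of its coordinates has a small effect on a smooth target, but these effects add up coherently through $\|w\|^2$. A predictor can account for the mean $\be\|w\|^2=s_1$. It cannot account for the fluctuation, whose variance is $2s_2$. The proof shows that a single eigenfunction of $L$ suffers this loss, so increasing $r$ does not reduce its order.

\subsection{Nonlinear Encoders}

The discussion suggests recording the unresolved energy. For an integer $J\ge0$, define
\[
\me_{d,J}(u):=\bigl(\langle u,e_1\rangle,\ldots,\langle u,e_d\rangle,\ \langle u,u\rangle,\langle u,Cu\rangle,\ldots,\langle u,C^{J-1}u\rangle\bigr)\in\br^{d+J}.
\]

\begin{theorem}\label{thm:energy}
Suppose that Assumptions~\ref{ass:tame} and~\ref{ass:nondeg} hold, and that $\Tr(C^q)<\infty$ for some $q<1$. For all $r>0$ and $J\ge0$,
\[
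\mu_{d+1}^{2r}\ \lesssim\ \R_r(\me_{d,J})^2\ \lesssim\ \mu_{d+1}^{2r}+\sum_{i>d}\mu_i^{2J+2}.
\]
In particular, $\R_r(\me_{d,J})^2\asymp\mu_{d+1}^{2r}$ whenever $J\ge r-1/2$.
\end{theorem}

For example, take Brownian inputs ($\beta=2$) and $r=3/2$. The best $d$ linear measurements give $d^{-3}$. Adding the single number $\|u\|^2$ to PCA gives $d^{-6}$. We do not claim that the upper bound is sharp in the intermediate range $0<J<r-1/2$.

Dimension alone does not limit a general nonlinear encoder, since a measurable map can store all of $u$ in one real number. We therefore measure the size of a countably valued encoder by the Shannon entropy $H(\me)$ of $\me(u)$, in nats.

\begin{theorem}\label{thm:entropy}
Suppose that Assumptions~\ref{ass:tame} and~\ref{ass:nondeg} hold, and that $\mu_i\asymp i^{-\beta}$ with $\beta>1$. For all $r>0$ and all integers $B\ge1$,
\[
\inf_{\me:\ H(\me)\le B}\R_r(\me)^2\ \asymp\ B^{-2r\beta}.
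\]
The upper bound is attained by scalar quantization of principal components and of $\lceil r\rceil$ energies.
\end{theorem}

Thus, for $r>1-1/(2\beta)$, a code of $d$ bits can be polynomially more accurate than any $d$ linear measurements stored with infinite precision.

\subsection{Attaining the Barrier by SGD}

Let $(u_t,v_t)$ be i.i.d.\ copies of $(u,v)$, where $\be[v\mid u]=\mg^\dagger(u)$, $\mg^\dagger\in\mathcal O_r$ and $\be\|v\|_\V^2<\infty$. Let $P_2$ be the orthogonal projection defined by the output encoder and decoder. Given a kernel $\widetilde k$ on the encoded space, the iteration of \cite{SYZ} starts from $\mg_1=0$ and reads
\[
\mg_{t+1}=(1-\lambda\eta_t)\mg_t-\eta_t\,\widetilde k\bigl(\me(\cdot),\me(u_t)\bigr)\bigl(\mg_t(u_t)-P_2v_t\bigr).
\]

\begin{proposition}\label{prop:sgd}
Let $k_\infty$ be continuous and bounded, and choose $\widetilde k$ in either of the following ways.
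\begin{enumerate}[(1)]
\item For any encoder, $\widetilde k(z,z')=\be[k_\infty(u,u')\mid\me(u)=z,\ \me(u')=z']$.
\item For a linear encoder and a radial kernel, $\widetilde k(z,z')=k_\infty(\bar u(z),\bar u(z'))$, where $\bar u(z)=\be[u\mid\me(u)=z]$.
\end{enumerate}
Put $r_0=\min\{r,1/2\}$, $\theta=2r_0/(2r_0+1)$, $\lambda=1/T$ and $\eta_t=\eta T^{-\theta}$. There are $\eta,A>0$, independent of $\me$, $P_2$ and $T$, such that
\[
\be\|\mg_{T+1}-\mg^\dagger\|_{\rho_u}^2\le\R_r(\me)^2+\|(I-P_2)\mg^\dagger\|_{\rho_u}^2+A\,T^{-\theta}\log(T+1).
\]
\end{proposition}

For PCA, choice (2) is the algorithm of \cite{SYZ} without modification. The proposition shows that the barrier is reached with polynomially many samples. We have not optimized the power of $T$.

\section{Admissible Kernels and Encoders}\label{sec:examples}

The proofs for this section are in Appendix~\ref{app}.

\begin{proposition}\label{prop:kernels}
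Assumptions~\ref{ass:tame} and~\ref{ass:nondeg} hold for the following kernels.
\begin{enumerate}[(1)]
\item Every nonconstant continuous radial kernel on $\U$.
\item The limiting two-layer NTK of \cite{SYZ},
\[
\phi(G)=\be[\sigma(z_1)\sigma(z_2)]+(g_3+\gamma^2)\,\be[\sigma'(z_1)\sigma'(z_2)],\qquad z\sim\mathcal N(0,G),
\]
where $\gamma>0$, and $\sigma$ is locally Lipschitz, is not affine, and has a derivative of polynomial growth.
\item The kernels $\phi(G)=\sqrt{g_1g_2}\sum_{n\ge0}a_n(g_3/\sqrt{g_1g_2})^n$ with $a_n\ge0$, $\sum_na_n<\infty$ and $a_0,a_1>0$.
\end{enumerate}
\end{proposition}

The third family contains the bias-free ReLU NTK of every depth; see \cite{bietti}. By Schoenberg's theorem \cite{schoenberg}, the first consists of the kernels
\begin{equation}\label{eq:radial}
k_\infty(u,u')=\varphi(\|u-u'\|^2),\qquad\varphi(t)=\int_{[0,\infty)}e^{-\omega t}\,\nu(\mathrm d\omega),
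\end{equation}
where $\nu$ is a finite positive measure with $\nu((0,\infty))>0$.

\begin{remark}[The size of the discrepancy]\label{rem:Delta}
The gap between Corollary~\ref{cor:pca} and the bound $\Delta^{2\min\{r,1\}}$ cannot be closed by estimating $\Delta$ more carefully. Let $L_d$ be the integral operator of \eqref{eq:radial} evaluated at the PCA projections. Since $\prod_{i>d}(1+4\omega\mu_i)\ge1+4\omega s_1$,
\[
\Delta\ge\langle1,(L_d-L)1\rangle\ge\int\det(I+4\omega C)^{-1/2}\bigl(1-(1+4\omega s_1)^{-1/2}\bigr)\nu(\mathrm d\omega)\gtrsim s_1 .
\]
For $\mu_i\asymp i^{-\beta}$, the term $\Delta^{2\min\{r,1\}}$ therefore exceeds $\R_r(\me_d)^2$ by a power of $d$, for every $r>0$.
\end{remark}

Theorem~\ref{thm:linear} reduces the study of any other linear encoder to a question about $C$. We illustrate this with point sampling.

\begin{corollary}\label{cor:points}
Let $\U=L^2(\mathbb T^m)$ and $C=(I-\Delta_{\mathbb T^m})^{-\alpha}$ with $\alpha>m/2$, and put $\beta=2\alpha/m$. Let $\me$ consist of the values at $d$ points with fill distance $h$. Under Assumptions~\ref{ass:tame} and~\ref{ass:nondeg},
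\[
d^{-\beta\min\{2r,1\}}\ \lesssim\ \R_r(\me)^2\ \lesssim\ h^{m\beta\min\{2r,1\}} .
\]
\end{corollary}

The two sides agree for a regular grid. For independent uniform points they agree up to a logarithmic factor with high probability, because $h^m\lesssim(\log d)/d$. In that case the estimate of $\Delta$ in \cite[Section~5.2]{SYZ} yields only $d^{-\min\{r,1\}/2}$.

\section{Proofs for Section~\ref{sec:main}}\label{sec:proofs}

To prove Theorem~\ref{thm:linear}, we split each derivative $\partial_if$ according to the parity of $f$ in $\xi_i$. The odd parts give the linear term and the even parts give the energy term. The nonlinear encoders are analyzed through an expansion of the kernel of $L^n$.

\subsection{Estimates for Tame Functions}

Write $u=x+w$, where $x$ is the projection onto $\operatorname{span}\{e_1,\ldots,e_d\}$. Then $G=G_x+G_w$, with $G_x=G(x,x')$ and $G_w=G(w,w')$. For a sequence $t\in[-1,1]^{\mathbb N}$ with at most two entries different from $1$, put
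\[
G^t:=\sum_{i\ge1}\mu_i\begin{pmatrix}\xi_i^2&t_i\xi_i\xi_i'\\ t_i\xi_i\xi_i'&\xi_i'^2\end{pmatrix}.
\]
Every summand is positive semidefinite. Entries of $t$ that are not mentioned are equal to $1$.

\begin{lemma}\label{lem:tame}
Let $\psi$ be tame.
\begin{enumerate}[(1)]
\item We have $\psi(G^t)=O(1)$, uniformly in $t$.
\item For all sufficiently large $d$, we have $\|\psi(G_x)\|_{\mathbb D^{1,2}}\lesssim1$ and $\sup_{0\le\theta\le1}\|\psi(G_x+\theta G_w)\|_4\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $p<\infty$ and an integer $d_0>2p+1$. Each of the matrices $G^t$, and $G_x+\theta G_w$ with $d\ge d_0$, dominates $\mu_{d_0+2}\mathsf W$ for some standard $2\times2$ Wishart matrix $\mathsf W$ with $d_0$ degrees of freedom. The diagonal entries of $\mathsf W^{-1}$ have the law of $1/\chi^2_{d_0-1}$ and belong to $L^p$. Hence the traces of the inverses of our matrices are bounded in $L^p$. Their entries are polynomials of degree two with bounded $L^2$ norm, so these entries are $O(1)$.

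For $\varepsilon\in(0,1]$, the derivatives of $\psi(\cdot+\varepsilon I)$ have polynomial growth on the closed cone, so the chain rule applies to this function. Tameness and H\"older's inequality bound any given Sobolev norm of the composition uniformly in $\varepsilon$, once $p$ is large enough. Let $\varepsilon\downarrow0$, using dominated convergence and the closedness of $\nabla$. In (1) every $p$ is available. In (2) only one value of $p$ is needed.
\end{proof}

In particular, $k_\infty=O(1)$ and $L$ is Hilbert--Schmidt. By \eqref{eq:sobolev} and \eqref{eq:cordes}, the operator $(I+N)^aL^r$ is bounded for all $a,r>0$. This justifies differentiating $L^rg$ below.

Reversing the sign of either $\xi_i$ or $\xi_i'$ changes $G^t$ in the same way, by replacing $t_i$ with $-t_i$. Thus $L$ commutes with $S_i^\pm$ and preserves every sector. It also makes no difference in which variable $S_i^\pm$ is applied to $\psi(G)$, and we denote the result by $S_i^\pm\psi$. The fundamental theorem of calculus gives
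\[
S_i^-\psi=\frac{\mu_i\xi_i\xi_i'}2\int_{-1}^1\psi_3(G^t)\,\mathrm dt_i .
\]
Applying it once more in $t_j$ and using Lemma~\ref{lem:tame}, we obtain
\begin{equation}\label{eq:odd}
S_i^-\psi=O(\mu_i),\qquad S_i^-S_j^-\psi=O(\mu_i\mu_j)\quad(i\ne j).
\end{equation}

\begin{lemma}\label{lem:sector}
For all $a\ge0$ and $r>0$, uniformly in $i$,
\[
\|(I+N)^aL^rS_i^-\|\lesssim\mu_i^r,\qquad\|L^r\xi_i\|_2\gtrsim\mu_i^r .
\]
\end{lemma}

\begin{proof}
The operator $LS_i^-$ is positive and has kernel $S_i^-\phi$. For $r=1$, the first bound follows from \eqref{eq:odd} and \eqref{eq:sobolev}. For $r<1$, apply \eqref{eq:cordes} to $(I+N)^{a/r}$ and $LS_i^-$. For $r>1$, use $L^rS_i^-=LS_i^-(LS_i^-)^{r-1}$.

By the first bound, the spectral measure of $L/\mu_i$ at the unit vector $\xi_i$ is supported in a bounded interval that does not depend on $i$. Its mean is bounded below by Assumption~\ref{ass:nondeg}. Hence its moment of order $2r$ is bounded below, which is the second bound.
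\end{proof}

\subsection{Estimation of the Gradient}

Set $D_i^\pm:=\partial_iS_i^\pm$, so that $\partial_i=D_i^++D_i^-$.

\begin{proposition}\label{prop:gradient}
Let $a\in\mathbb N_0$ and $\|g\|_2\le1$.
\begin{enumerate}[(1)]
\item For every $r>0$, we have $\sum_i\mu_i^{-2r}\|D_i^-N^aL^rg\|_2^2\lesssim1$.
\item For every finitely supported $v$, we have $\bigl\|\sum_iv_iD_i^+N^aL^{1/2}g\bigr\|_2\lesssim\|Cv\|$.
\item For $0<r\le1/2$, we have $\sum_i\mu_i^{-2r}\|\partial_iL^rg\|_2^2\lesssim1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Decompose $g=\sum_\Lambda g_\Lambda$ into sectors. The operators $N$ and $L$ preserve sectors, and $\partial_i$ maps distinct sectors into distinct sectors. The sum in (1) therefore equals
\[
\sum_{\Lambda\ne\emptyset}\sum_{i\in\Lambda}\mu_i^{-2r}\|\partial_iN^aL^rg_\Lambda\|_2^2
\le\sum_{\Lambda\ne\emptyset}\mu_{\max\Lambda}^{-2r}\|N^{a+1/2}L^rg_\Lambda\|_2^2\lesssim\sum_\Lambda\|g_\Lambda\|_2^2 .
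\]
The last step is Lemma~\ref{lem:sector} with $i=\max\Lambda$.

(2) We compute $K_{ij}:=(D_i^+\otimes D_j^+)k_\infty$. With $\partial_j'=\partial/\partial\xi_j'$, the chain rule gives
\begin{equation}\label{eq:chain}
\partial_i\psi(G^t)=\mu_i(2\xi_i\psi_1+t_i\xi_i'\psi_3)(G^t),\qquad
\partial_j'\psi(G^t)=\mu_j(2\xi_j'\psi_2+t_j\xi_j\psi_3)(G^t).
\end{equation}
For $i\ne j$, the function $K_{ij}$ is the average of $\partial_i\partial_j'\phi(G^t)$ over $t_i,t_j\in\{\pm1\}$. Hence
\[
\frac{K_{ij}}{\mu_i\mu_j}=4\xi_i\xi_j'\,S_i^+S_j^+\phi_{12}+2\xi_i\xi_j\,S_i^+S_j^-\phi_{13}+2\xi_i'\xi_j'\,S_i^-S_j^+\phi_{23}+\xi_i'\xi_j\,S_i^-S_j^-\phi_{33}.
\]
Substituting $S^+=I-S^-$ and using \eqref{eq:odd}, we get
\begin{equation}\label{eq:Kij}
\frac{K_{ij}}{\mu_i\mu_j}=4\xi_i\xi_j'\,\phi_{12}(G)+\xi_iY_j+\xi_j'Y_i'+O(\mu_i\mu_j),
\end{equation}
where
\[
Y_j:=2\xi_jS_j^-\phi_{13}-4\xi_j'S_j^-\phi_{12}=O(\mu_j),\qquad
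Y_i':=2\xi_i'S_i^-\phi_{23}-4\xi_iS_i^-\phi_{12}=O(\mu_i).
\]
For $i=j$, \eqref{eq:chain} gives $\partial_i\partial_i'\phi(G^t)=\mu_it_i\phi_3(G^t)+O(\mu_i^2)$. Averaging over $t_i=\pm1$ yields $K_{ii}=\mu_iS_i^-\phi_3+O(\mu_i^2)=O(\mu_i^2)$. So \eqref{eq:Kij} remains valid for $i=j$ with an additional term $O(1)$.

Put $y=Cv$, and note that $\sum_i|y_i|\mu_i\le\|C\|_{\HS}\|y\|$. Summing over $i$ and $j$,
\[
\sum_{i,j}v_iv_jK_{ij}=4\langle y,\xi\rangle\langle y,\xi'\rangle\phi_{12}(G)+\langle y,\xi\rangle\sum_jy_jY_j+\langle y,\xi'\rangle\sum_iy_iY_i'+O(\|y\|^2)=O(\|y\|^2).
\]
Let $\mathsf T:=\sum_iv_iD_i^+N^a=(I+N)^a\sum_iv_iD_i^+$. For every polynomial $p$ in finitely many coordinates, \eqref{eq:sobolev} now gives
\[
\|L^{1/2}\mathsf T^*p\|_2^2=\langle p\otimes p,(\mathsf T\otimes\mathsf T)k_\infty\rangle\lesssim\|y\|^2\|p\|_2^2 .
\]
Assertion (2) follows by duality.

(3) Let $N_\theta:=\sum_i\mu_i^{-\theta}\partial_i^*\partial_i$, which multiplies $h_\alpha$ by $\sum_i\alpha_i\mu_i^{-\theta}$. Choose an integer $a\ge1/(4r)$ and put $\mathsf A:=N_1^{1/2}N^a$. By (1) with exponent $1/2$ and (2) with $v=e_i$,
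\[
\|\mathsf AL^{1/2}g\|_2^2=\sum_i\mu_i^{-1}\|\partial_iN^aL^{1/2}g\|_2^2\lesssim1+\sum_i\mu_i\lesssim1 .
\]
Thus $\mathsf A^{2r}L^r$ is bounded, by \eqref{eq:cordes}. H\"older's inequality, applied to the eigenvalues, gives $N_{2r}\le N_1^{2r}N^{1-2r}\le\mathsf A^{4r}$. Hence $N_{2r}^{1/2}L^r$ is bounded, which is (3).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

\paragraph{Upper bound.}
Let $f=L^rg$ with $\|g\|_2\le1$. Conditionally on $\me(u)$, the coordinates of $\xi$ in $\operatorname{ran}Q$ are independent standard normal variables. The Gaussian Poincar\'e inequality in these coordinates gives, as in \cite{zahm},
\[
\|(I-\Pi)f\|_2^2\le\be\|Q\nabla f\|^2 .
\]
For $r\le1/2$, the right-hand side is at most $\|QC^r\|^2\,\be\|C^{-r}\nabla f\|^2\lesssim\|QC^r\|^2$, by Proposition~\ref{prop:gradient}(3).

For $r>1/2$, write $\nabla f=\nabla^-f+\nabla^+f$ with $\nabla^\pm f:=\sum_i(D_i^\pm f)e_i$. Proposition~\ref{prop:gradient}(1) gives $\be\|Q\nabla^-f\|^2\lesssim\|QC^r\|^2$ in the same way. Since $f=L^{1/2}(L^{r-1/2}g)$, part (2) gives $\|\langle v,\nabla^+f\rangle\|_2\lesssim\|Cv\|$, first for finitely supported $v$ and then for all $v\in\U$ by continuity. Summing the squares over an orthonormal basis of $\operatorname{ran}Q$, we obtain $\be\|Q\nabla^+f\|^2\lesssim\|QC\|_{\HS}^2$.

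\paragraph{Lower bound for the linear term.}
Let $v\in\operatorname{ran}Q$ be a unit vector, so that $\Pi\langle v,\xi\rangle=0$. The functions $L^r\xi_i$ lie in different sectors. By \eqref{eq:barrier} and Lemma~\ref{lem:sector},
\[
\R_r(\me)^2\ge\|L^r\langle v,\xi\rangle\|_2^2=\sum_iv_i^2\|L^r\xi_i\|_2^2\gtrsim\|C^rv\|^2 .
\]
Taking the supremum over $v$ gives $\R_r(\me)\gtrsim\|QC^r\|$.

\paragraph{Lower bound for the energy term.}
By \eqref{eq:chain}, $\partial_i^2\phi(G)=2\mu_i\phi_1(G)+O(\mu_i^2)$. Gaussian integration by parts then shows that
\[
\mu_i^{-1}L(\xi_i^2-1)\longrightarrow\Psi\quad\text{in }\sH,\qquad\text{where }\Psi(u'):=2\,\be[\phi_1(G)\mid u'] .
\]
The same computation in the second variable gives $\mu_j^{-1}\langle\Psi,\xi_j^2-1\rangle\to4\,\be\phi_{12}(G)$. So $\Psi\ne0$, by Assumption~\ref{ass:nondeg}. Since $\Psi$ lies in the closure of $L\sH_\emptyset$, there is a unit eigenfunction $f\in\sH_\emptyset$ of $L$, with eigenvalue $\lambda_*>0$, such that $\langle f,\Psi\rangle\ne0$. This function does not depend on the encoder.

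The component of $f$ in the second Wiener chaos is $\frac12\sum_{i,j}M_{ij}(\xi_i\xi_j-\delta_{ij})$, where $M_{ij}=\langle f,\xi_i\xi_j-\delta_{ij}\rangle$, and its squared norm is $\frac12\|M\|_{\HS}^2$. As $f$ is even in each coordinate, $M$ is diagonal. Moreover,
\[
\mu_i^{-1}M_{ii}=\lambda_*^{-1}\bigl\langle f,\mu_i^{-1}L(\xi_i^2-1)\bigr\rangle\longrightarrow\lambda_*^{-1}\langle f,\Psi\rangle\ne0 ,
\]
so $|M_{ii}|\gtrsim\mu_i$ for all $i\ge i_0$. The projection $\Pi$ preserves each chaos, and on the second it replaces $M$ by $(I-Q)M(I-Q)$ \cite[Chapter~4]{janson}. Therefore
\[
\R_r(\me)^2\ge\lambda_*^{2r}\|(I-\Pi)f\|_2^2\gtrsim\|M-(I-Q)M(I-Q)\|_{\HS}^2\ge\|QM\|_{\HS}^2\gtrsim\sum_{i\ge i_0}\mu_i^2\|Qe_i\|^2 .
\]
For each of the finitely many $i<i_0$, we have $\|Qe_i\|\le\mu_i^{-r}\|QC^r\|\lesssim\R_r(\me)$. Adding these terms gives $\R_r(\me)^2\gtrsim\|QC\|_{\HS}^2$. \qed

\subsection{Expansion of the Iterated Kernel}

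For $j\ge1$, define
\[
W_j:=\sum_{i>d}\mu_i^j\xi_i^2,\qquad W_j':=\sum_{i>d}\mu_i^j\xi_i'^2,\qquad X_j:=\sum_{i>d}\mu_i^j\xi_i\xi_i' .
\]
Knowing $\me_{d,J}(u)$ is the same as knowing $(x,W_1,\ldots,W_J)$. For every $p<\infty$,
\begin{equation}\label{eq:moments}
\|W_j\|_p\lesssim s_j,\qquad\|W_j-s_j\|_p+\|X_j\|_p\lesssim s_{2j}^{1/2}.
\end{equation}

\begin{lemma}\label{lem:wick}
Fix integers $n,\ell\ge1$. For all sufficiently large $d$, the kernel of $L^n$ is the sum of a remainder of $L^2$ norm $\lesssim s_1^\ell$ and a bounded number of terms
\[
F(x,x')\,P(w,w').
\]
Here $\|F\|_2+\|\nabla F\|_2\lesssim1$, with the gradient taken in $\xi_1,\ldots,\xi_d$. Each $P$ belongs to a fixed finite list of monomials in the variables $W_j,W_j'$ $(j\ge1)$ and $X_j$ $(j\ge n)$.
\end{lemma}

\begin{proof}
Expand $\phi(G_x+G_w)$ about $G_x$:
\[
k_\infty(u,u')=\sum_{\alpha\in\mathbb N_0^3,\ |\alpha|<\ell}\frac{\partial^\alpha\phi(G_x)}{\alpha!}\,\langle w,w\rangle^{\alpha_1}\langle w',w'\rangle^{\alpha_2}\langle w,w'\rangle^{\alpha_3}+\text{remainder}.
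\]
The entries of $G_w$ are bounded by $W_1+W_1'$. By Lemma~\ref{lem:tame}(2) and \eqref{eq:moments}, the remainder has $L^2$ norm $\lesssim s_1^\ell$. If $\widehat L$ is the operator whose kernel is the finite sum, telescoping gives $\|L^n-\widehat L^n\|_{\HS}\lesssim s_1^\ell$.

Since $x$ and $w$ are independent, $\widehat L^n$ is a finite sum of tensor products. In each of them, the factor acting on $x$ is a composition of $n$ operators with kernels $\partial^\alpha\phi(G_x)/\alpha!$. The gradient falls on the first of these only, so Lemma~\ref{lem:tame}(2) gives the stated bounds on $F$. The factor acting on $w$ has kernel
\[
\be\Bigl[\prod\langle w^{(a)},w^{(b)}\rangle\ \Big|\ w^{(0)}=w,\ w^{(n)}=w'\Bigr],
\]
where $w^{(0)},\ldots,w^{(n)}$ are independent copies of $w$, and the product is over a finite list of pairs with $|a-b|\le1$.

Regard each factor $\langle w^{(a)},w^{(b)}\rangle=\sum_{i>d}\mu_i\xi_i^{(a)}\xi_i^{(b)}$ as an edge with ends at the sites $a$ and $b$. By Wick's formula, the expectation is a sum over all ways of pairing the ends at each interior site $1,\ldots,n-1$, and paired ends carry the same index $i$. A pairing joins the edges into cycles and paths, and the paths end at the sites $0$ and $n$. A cycle with $j$ edges contributes the bounded constant $s_j$, which we absorb into $F$. A path with $j$ edges contributes $W_j$ if both ends are at $0$, $W_j'$ if both are at $n$, and $X_j$ otherwise. A path from $0$ to $n$ has at least $n$ edges.
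\end{proof}

\subsection{Proof of Theorem~\ref{thm:energy}}

The encoder is invariant under $w\mapsto-w$. Hence $\Pi\xi_{d+1}=0$, and Lemma~\ref{lem:sector} gives the lower bound $\R_r(\me_{d,J})\ge\|L^r\xi_{d+1}\|_2\gtrsim\mu_{d+1}^r$.

For the upper bound we may assume that $d$ is large. Let $\Pi_-$ be the projection onto the functions that are odd under $w\mapsto-w$. Then $\Pi_+:=I-\Pi-\Pi_-$ is an orthogonal projection whose range consists of even functions, and
\[
\R_r(\me_{d,J})^2\le\|\Pi_-L^r\|^2+\|\Pi_+L^r\|^2 .
\]
The range of $\Pi_-$ is a sum of sectors $\sH_\Lambda$ with $\max\Lambda>d$. So Lemma~\ref{lem:sector} gives $\|\Pi_-L^r\|\lesssim\mu_{d+1}^r$.

Apply Lemma~\ref{lem:wick} with $n=J+1$ and $\ell\ge2n/(1-q)$. Since $s_1\le\mu_{d+1}^{1-q}\Tr(C^q)$, the remainder has norm $\lesssim\mu_{d+1}^{2n}\le s_{2n}$. The kernel of $\Pi_+L^n\Pi_+$ is obtained by applying $\Pi_+\otimes\Pi_+$, which acts only on $(w,w')$. There are three kinds of terms $FP$.
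\begin{itemize}
\item If $P$ has at least two factors $X_j$, then $\|FP\|_2=\|F\|_2\|P\|_2\lesssim s_{2n}$, by \eqref{eq:moments} and $j\ge n$.
\item If $P$ has exactly one such factor, it is odd in $w$ and is annihilated.
\item Otherwise $P=p(w)p'(w')$, where $p$ and $p'$ are monomials in the energies. Replace every $W_j$ with $j>J$ in $p$ by its mean $s_j$. The result is a function of the code, and by \eqref{eq:moments} it differs from $p$ by $\lesssim s_{2n}^{1/2}$ in $L^2$. Hence $\|\Pi_+p\|_2\lesssim s_{2n}^{1/2}$, and likewise for $p'$. The projected term has norm $\lesssim s_{2n}$.
\end{itemize}
We conclude that
\[
\|\Pi_+L^{n/2}\|^2=\|\Pi_+L^n\Pi_+\|\lesssim s_{2n}=s_{2J+2}.
\]
For $r\ge n/2$, this gives $\|\Pi_+L^r\|^2\lesssim s_{2J+2}$. For $r<n/2$, we use \eqref{eq:cordes} and $s_{2n}\le\mu_{d+1}^n\Tr(C^n)$ to get $\|\Pi_+L^r\|^2\lesssim s_{2n}^{2r/n}\lesssim\mu_{d+1}^{2r}$. The last assertion of the theorem follows from $s_{2J+2}\le\mu_{d+1}^{2J+1}\Tr C$. \qed

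\subsection{Proof of Theorem~\ref{thm:entropy}}

\paragraph{Lower bound.}
Let $A$ be a large integer and put $\boldsymbol\xi=(\xi_1,\ldots,\xi_{AB})$. Consider a value $z$ of the code with probability $p_z>0$, and let $m_z$ be the conditional mean of $\boldsymbol\xi$. Jensen's inequality gives
\[
e^{|m_z|^2}\le\be\bigl[e^{m_z\cdot\boldsymbol\xi}\mid\me(u)=z\bigr]\le p_z^{-1}e^{|m_z|^2/2}.
\]
Thus $\sum_{i\le AB}\|\Pi\xi_i\|_2^2=\sum_zp_z|m_z|^2\le2H(\me)\le2B$, and some $i\le AB$ satisfies $\|\Pi\xi_i\|_2^2\le2/A$. If $A$ is large enough, Lemma~\ref{lem:sector} yields
\[
\R_r(\me)\ge\|S_i^-L^r(I-\Pi)\xi_i\|_2\ge\|L^r\xi_i\|_2-\|L^rS_i^-\|\sqrt{2/A}\gtrsim\mu_i^r\gtrsim B^{-r\beta}.
\]

\paragraph{Upper bound.}
It suffices, for large $B$, to construct a code of entropy $\lesssim B$ with barrier $\lesssim B^{-r\beta}$. Set
\[
n=\lceil r\rceil,\qquad\varepsilon=B^{-n\beta},\qquad d=\lfloor B/\log B\rfloor,\qquad\delta_i=\min\{(i/B)^{n\beta},1\}.
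\]
The code consists of the integers
\[
\lfloor\xi_i/\varepsilon\rfloor\ \ (i\le d),\qquad\lfloor\xi_i/\delta_i\rfloor\ \ (d<i\le B),\qquad\lfloor W_j/\varepsilon\rfloor\ \ (j\le n).
\]
The middle block follows the classical reverse water-filling rule \cite{cover}. If $\be|Y|\lesssim1$ and $\delta\le1$, the entropy of $\lfloor Y/\delta\rfloor$ exceeds $\log(1/\delta)$ by at most a constant. The total entropy is therefore
\[
\lesssim(d+n)\log B+\sum_{i\le B}\bigl(1+\log(B/i)\bigr)\lesssim B .
\]

We claim that $\|(I-\Pi)L^n\|\lesssim\varepsilon$. By \eqref{eq:cordes}, this gives $\R_r(\me)\lesssim\varepsilon^{r/n}=B^{-r\beta}$. Apply Lemma~\ref{lem:wick} with $\ell$ so large that $s_1^\ell\lesssim\varepsilon$. Each term $FP$ is the kernel of a tensor product of two operators of bounded norm. It is enough to approximate each of the two, with operator-norm error $\lesssim\varepsilon$, by a kernel that depends on $u$ only through the code.

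Replace $F$ by its conditional expectation given $x'$ and $(\lfloor\xi_i/\varepsilon\rfloor)_{i\le d}$. A log-concave law on an interval of length $\varepsilon$ has Poincar\'e constant at most $\varepsilon^2/\pi^2$ \cite{payne}, and this bound passes to products. The $L^2$ error is thus at most $\varepsilon\|\nabla F\|_2\lesssim\varepsilon$.

To treat $P$, put $\zeta_i:=\xi_i-\be[\xi_i\mid\lfloor\xi_i/\delta_i\rfloor]$ for $d<i\le B$, and $\zeta_i:=\xi_i$ for $i>B$. These variables are independent and centered, and $\|\zeta_i\|_p\lesssim\delta_i$. For $j\ge n$, let
\[
Z_j:=\sum_{i>d}\mu_i^j\zeta_i\xi_i' .
\]
Then $X_j-Z_j$ depends on $u$ only through the code. The operator with kernel $Z_j$ has norm $\sup_{i>d}\mu_i^j\|\zeta_i\|_2\lesssim\varepsilon$. Since $Z_j$ is conditionally Gaussian given $u$, we also have
\[
\|Z_j\|_p\lesssim\Bigl(\sum_{i>d}\mu_i^{2n}\delta_i^2\Bigr)^{1/2}\lesssim B^{1/2}\varepsilon .
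\]

Replace each $X_j$ in $P$ by $X_j-Z_j$. The change is a signed sum of monomials, each containing some $Z_j$. Expand them further by writing $W_j=s_j+(W_j-s_j)$, and similarly for $W_j'$. A resulting monomial may be a bounded constant times one $Z_j$, in which case its operator norm is $\lesssim\varepsilon$. Any other monomial contains, besides one $Z_j$, a further factor of the form $Z_j$, $X_j$, $W_j-s_j$ or $W_j'-s_j$. Such a factor has $L^p$ norm $\lesssim s_2^{1/2}\asymp d^{1/2-\beta}\lesssim B^{-1/2}$, because $\beta>1$. By H\"older's inequality, the monomial has $L^2$ norm $\lesssim\varepsilon$.

Finally, replace $W_j$ by $\varepsilon\lfloor W_j/\varepsilon\rfloor$ for $j\le n$, and by $s_j$ for $j>n$. By \eqref{eq:moments}, the $L^2$ error is $\lesssim\varepsilon+d^{1/2-(n+1)\beta}\lesssim\varepsilon$. The resulting kernel depends on $u$ only through the code, which proves the claim. \qed

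\subsection{Proof of Proposition~\ref{prop:sgd}}

Let $\widetilde L$ be the operator on $\sH$ with kernel $\widetilde k(\me(u),\me(u'))$. We first show that $\Pi L\Pi\le\widetilde L$. For choice (1) there is equality. For choice (2), write $u=\bar u+\widetilde u$, where $\widetilde u$ is independent of the code, and let $\Phi$ be a feature map of $k_\infty$. For $g\in\operatorname{ran}\Pi$, Jensen's inequality and the translation invariance of $k_\infty$ give
\[
\langle g,Lg\rangle=\bigl\|\be[g\,\Phi(\bar u+\widetilde u)]\bigr\|^2\le\be\bigl\|\be[g\,\Phi(\bar u+\widetilde u)\mid\widetilde u]\bigr\|^2=\langle g,\widetilde Lg\rangle .
\]
The function $t\mapsto t^{2r_0}$ is operator monotone. Hansen's inequality \cite{hansen} therefore gives the first step in
\[
\Pi L^{2r_0}\Pi\le(\Pi L\Pi)^{2r_0}\le\widetilde L^{2r_0}.
\]
By Douglas' lemma, $\Pi L^{r_0}=\widetilde L^{r_0}\mathsf B$ for a contraction $\mathsf B$. So the regression function $\overline\mg:=(\Pi\otimes P_2)\mg^\dagger$ of the pair $(\me(u),P_2v)$ satisfies a source condition of order $r_0$ for $\widetilde k$, with source norm at most $\|L\|^{r-r_0}$.

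We apply \cite[Theorem~4.2]{SYZ} to this pair, with $\widetilde k$ as its own limiting kernel. Both encoding terms then vanish. For small $\eta$ and our choice of $\theta$, that theorem states that
\[
\be\|\mg_{T+1}-\overline\mg\|_{\rho_u}^2\lesssim\lambda^{2r_0}+\bigl(\eta^{-2r_0}+\eta[1+\log(1+\lambda^{-1})]\bigr)T^{-\theta}.
\]
In its proof, the constant and the admissible range of $\eta$ depend only on $r_0$ and on bounds for the kernel, the source norm and the second moment of the output. All of these are uniform in $\me$ and $P_2$. Since $\mg_{T+1}$ lies in the range of $\Pi\otimes P_2$, the proposition follows from Pythagoras' theorem and $\|\mg^\dagger-\overline\mg\|_{\rho_u}^2\le\R_r(\me)^2+\|(I-P_2)\mg^\dagger\|_{\rho_u}^2$. \qed

\appendix

\section{Proofs for Section~\ref{sec:examples}}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:kernels}]
(1) Here $\phi(G)=\varphi(g_1+g_2-2g_3)$. By \eqref{eq:radial}, $|\varphi^{(j)}(t)|\lesssim t^{-j}$. Since $g_1+g_2-2g_3\ge2/\Tr G^{-1}$, the function $\phi$ is tame. Also $\phi_{12}=\varphi''>0$. A Gaussian integral in the variables $(\xi_i\pm\xi_i')/\sqrt2$ gives
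\[
\langle\xi_i,L\xi_i\rangle=\int\frac{2\omega\mu_i}{1+4\omega\mu_i}\det(I+4\omega C)^{-1/2}\,\nu(\mathrm d\omega)\gtrsim\mu_i .
\]

(2) Differentiating the density of $\mathcal N(0,G)$ in $G$ multiplies it by a polynomial in $z$ and in the entries of $G^{-1}$. As $\sigma$ and $\sigma'$ have polynomial growth, $\phi$ is tame.

Let $b_i$ and $Z$ be independent standard normal variables. Put $b(u):=\sum_ib_i\sqrt{\mu_i}\xi_i$ and $\tau:=\sum_i\mu_ib_i^2$. Given $(u,u')$, the pair $(b(u),b(u'))$ has law $\mathcal N(0,G)$. Given $b$, the variable $b(u)$ has law $\mathcal N(0,\tau)$. The law of $\tau$ has no atoms and has all positive and negative moments. For $F\in\{\sigma,\sigma'\}$, define
\[
\mathsf e_F(t):=\be F(\sqrt tZ),\qquad\mathsf o_F(t):=t^{-1/2}\,\be[ZF(\sqrt tZ)],\qquad t>0 .
\]
These functions are analytic. By uniqueness of Laplace transforms, $\mathsf o_F\equiv0$ only if $F$ is even, and $\mathsf e_F$ is constant only if the even part of $F$ is constant, in both cases almost everywhere.

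We have $\be[\xi_iF(b(u))\mid b]=\sqrt{\mu_i}\,b_i\,\mathsf o_F(\tau)$. Dropping the positive definite summand $g_3\be[\sigma'(z_1)\sigma'(z_2)]$, we obtain
\[
\langle\xi_i,L\xi_i\rangle\ge\mu_i\,\be[b_i^2\,p(\tau)],\qquad p:=\mathsf o_\sigma^2+\gamma^2\mathsf o_{\sigma'}^2 .
\]
The functions $\sigma$ and $\sigma'$ are not both even, so $p(\tau)>0$ almost surely. Choose $c>0$ with $\mathbb P(p(\tau)\ge c)\ge3/4$. Since $\mathbb P(|b_i|\ge1/4)\ge3/4$, we get $\be[b_i^2p(\tau)]\ge c/32$ for all $i$.

Adding independent Gaussian noise of variances $t$ and $t'$ to $b(u)$ and $b(u')$ shows that
\begin{align*}
\be\,\phi\bigl(G+\operatorname{diag}(t,t')\bigr)=\be\Bigl[&\mathsf e_\sigma(\tau+t)\mathsf e_\sigma(\tau+t')+\gamma^2\mathsf e_{\sigma'}(\tau+t)\mathsf e_{\sigma'}(\tau+t')\\
&+\Bigl(\sum_i\mu_i^2b_i^2\Bigr)\mathsf o_{\sigma'}(\tau+t)\mathsf o_{\sigma'}(\tau+t')\Bigr].
\end{align*}
Differentiate in $t$ and $t'$ at zero, which the moments of $\tau$ and of $\Tr G^{-1}$ permit. This gives
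\[
\be\,\phi_{12}(G)\ge\be\bigl[\mathsf e_\sigma'(\tau)^2+\gamma^2\mathsf e_{\sigma'}'(\tau)^2\bigr].
\]
If the right-hand side were zero, the even parts of $\sigma$ and $\sigma'$ would both be constant, and $\sigma$ would be affine.

(3) Put $t=g_3/\sqrt{g_1g_2}$. The $j$th derivative of $\sum_na_nt^n$ is $\lesssim(1-|t|)^{-j}$, and
\[
1-t^2=\frac{\det G}{g_1g_2}\ge\frac1{\Tr G\,\Tr G^{-1}} .
\]
So $\phi$ is tame. Each term of the series is a positive definite kernel, and the term $n=1$ gives $\langle\xi_i,L\xi_i\rangle\ge a_1\mu_i$. Finally,
\[
\phi_{12}=\frac14\sum_{n\ge0}a_n(n-1)^2(g_1g_2)^{-1/2}t^n .
\]
This series is dominated by a constant times the integrable function $(g_1g_2)^{-1/2}(1-|t|)^{-2}$. Its terms are again positive definite kernels and have nonnegative expectations. Hence $\be\,\phi_{12}(G)\ge\frac14a_0(\be\|u\|^{-1})^2>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:points}]
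The operator $C^{1/2}$ maps $\operatorname{ran}Q$ isometrically onto the space of functions in $H^\alpha(\mathbb T^m)$ that vanish at the sampling points. Such functions satisfy the sampling inequality $\|g\|_{L^2}\lesssim h^\alpha\|g\|_{H^\alpha}$ \cite{arcangeli}, so $\|QC^{1/2}\|\lesssim h^\alpha$. The upper bound now follows from Theorem~\ref{thm:linear}, together with
\[
\|QC\|_{\HS}^2\le\|QC^{1/2}\|^2\Tr C,\qquad\|QC^r\|\lesssim\|QC^{1/2}\|^{\min\{2r,1\}},
\]
where the second estimate uses \eqref{eq:cordes}.

For the lower bound, we first have $\|QC^r\|\ge\mu_{d+1}^r\asymp d^{-r\beta}$. Next we use the classical fooling function for quadrature \cite{novak}. Divide the torus into congruent cubes, whose number is at least $2d$ and is $\lesssim d$. Place a rescaled copy of a fixed nonnegative bump in each cube whose interior contains no sampling point. After normalization, the sum $g$ vanishes at the sampling points and satisfies $\|g\|_{H^\alpha}=1$ and $\int g\gtrsim d^{-\alpha/m}$. Since $C1=1$,
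\[
\|QC^r\|\ge\|Q1\|\ge\langle C^{-1/2}g,1\rangle=\int g\gtrsim d^{-\beta/2}.
\]
Theorem~\ref{thm:linear} completes the proof.
\end{proof}

\end{document}
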